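# A Short Proof of Goldfarb's Theorem on Inverting Matrices by Rank-One Modifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goldfarb proved that $n$ applications of Broyden's rank-one formula, along nonzero mutually orthogonal vectors, give the inverse of a real $n\times n$ matrix up to an explicit reordering factor, provided that no denominator vanishes. We deduce this theorem in one line from two identities that hold by inspection. The proof inverts no intermediate matrix, uses no Sherman–Morrison formula, and carries no induction hypothesis from step to step. The same identities show that nonzero denominators can always be obtained when the matrix and its starting approximation are nonsingular. The ingredients are classical, and their sources are indicated.

**1. Introduction.** This note deals with the basic result, Theorem 2.1, of Goldfarb's study of modification methods [6]. That theorem asserts that an iteration built from Broyden's formula [3] inverts a matrix in $n$ steps if its denominators are nonzero. The iteration contains the methods of Sherman and Morrison [9] and Hestenes [7], and a compact form of Gauss–Jordan elimination.

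Goldfarb's proof passes to the inverses of the iterates by Bartlett's formula [2] and annihilates their error with a product of orthogonal projections. A second known route is induction on the secant equations, as in the work of Barnes [1], Gay and Schnabel [5] and, for coordinate vectors, Hestenes [7].

We instead write each step as multiplication by an elementary matrix and follow a single vector through the product. One factor puts the vector in its place, and the later factors leave it there. The factorization is the product form of the inverse of Dantzig and Orchard-Hays [4]. It is standard in implementations of Broyden's method [8], and Goldfarb records it for coordinate vectors [6, Section 5]. What we offer is the observation that it proves the whole theorem, for an arbitrary orthogonal basis and an arbitrary permutation, with no supporting lemma.

Section 2 contains the proof, followed by the companion result on pivoting. Section 3 compares it with the earlier arguments, and Section 4 gives an example. Matrices are real, a prime denotes transposition, and arithmetic is exact.

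**2. The Modification Method and Its Termination.** For an $n\times n$ matrix $A$, the algorithm of [6] is as follows.

(0) Take an $n\times n$ matrix $B^{(0)}$, nonzero mutually orthogonal vectors $x_1,\dots,x_n\in\mathbb R^n$, and a permutation $i_1,\dots,i_n$ of $1,\dots,n$.

(i) For $k=1,\dots,n$, form

$$
B^{(k)}=B^{(k-1)}-\frac{\bigl(B^{(k-1)}Ax_{i_k}-x_k\bigr)\,x_k'B^{(k-1)}}{x_k'B^{(k-1)}Ax_{i_k}}. \tag{2.1}
$$

THEOREM 2.1 (Goldfarb). *If no denominator in* (2.1) *is zero, then $A$ is nonsingular and*

$$
A^{-1}=RB^{(n)},\qquad\text{where}\quad R=\sum_{k=1}^n \frac{x_{i_k}x_k'}{\|x_k\|^2}.
$$

*Proof.* Put $w_k=B^{(k-1)}Ax_{i_k}$. Then (2.1) reads

$$
B^{(k)}=E_kB^{(k-1)},\qquad E_k=I-\frac{(w_k-x_k)\,x_k'}{x_k'w_k}.
$$

By cancellation and by orthogonality, respectively,

$$
E_kw_k=x_k,\qquad E_jx_k=x_k\quad(j\ne k). \tag{2.2}
$$

Hence, for every $k$,

$$
RB^{(n)}A\,x_{i_k}=R\,E_n\cdots E_k\,w_k=R\,x_k=x_{i_k}. \tag{2.3}
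$$

The $x_{i_k}$ form a basis, so $RB^{(n)}A=I$. ∎

In [6] the matrix $B^{(0)}$ is assumed to be nonsingular. We did not need this. It follows from the hypothesis on the denominators, because $RE_n\cdots E_1B^{(0)}A=I$.

The main theorem is now proved. Goldfarb also shows that its hypothesis can be met, and (2.2) gives this too. The next statement takes the place of his Lemmas 2.1 and 2.2.

LEMMA 2.1. *If the first $m$ denominators in* (2.1) *are nonzero, then $B^{(m)}Ax_{i_k}=x_k$ for $1\le k\le m$, and $B^{(m)}$ has the same rank as $B^{(0)}$.*

*Proof.* By (2.2), $B^{(m)}Ax_{i_k}=E_m\cdots E_kw_k=x_k$. Also by (2.2), the range of each of $E_1,\dots,E_m$ contains the basis $x_1,\dots,x_n$. These factors are therefore nonsingular. ∎

THEOREM 2.2 (compare [6, Theorem 2.2] and the remark after it). *Let $A$ and $B^{(0)}$ be nonsingular, and let $1\le k\le n$. Suppose that $k-1$ steps of* (2.1) *have been made, with distinct indices $i_1,\dots,i_{k-1}$ and nonzero denominators. Then the array*

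$$
x_q'B^{(k-1)}Ax_p,\qquad k\le q\le n,\quad p\notin\{i_1,\dots,i_{k-1}\},
$$

*has a nonzero entry in every row $q$ and in every column $p$. In particular, for each ordering of the vectors $x_j$ there is a permutation $i_1,\dots,i_n$ for which all $n$ denominators are nonzero.*

*Proof.* By the lemma, $M=B^{(k-1)}A$ is nonsingular and $Mx_{i_j}=x_j$ for $j<k$.

Fix $q\ge k$. Since $x_q'M\ne0$, we have $x_q'Mx_p\ne0$ for some $p$. This $p$ is not among $i_1,\dots,i_{k-1}$, because $x_q'Mx_{i_j}=x_q'x_j=0$ for $j<k$.

Now fix $p\notin\{i_1,\dots,i_{k-1}\}$. If $Mx_p$ were orthogonal to $x_k,\dots,x_n$, it would be a linear combination of the vectors $x_j=Mx_{i_j}$ with $j<k$. Cancelling $M$ would contradict the independence of $x_p,x_{i_1},\dots,x_{i_{k-1}}$.

For the last assertion, choose $i_k$ at each step to be the column of a nonzero entry in row $q=k$. ∎

**3. Relationship to Other Proofs.** The argument in [6] rests on the recurrence

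$$
(B^{(k)})^{-1}-AR=\bigl((B^{(k-1)})^{-1}-AR\bigr)P_k,\qquad P_k=I-\frac{x_kx_k'}{\|x_k\|^2}. \tag{3.1}
$$

One must know that every iterate is invertible, invert (2.1) by the rank-one formula, rearrange the result into (3.1), and check that $P_1\cdots P_n=0$. The proof of Theorem 2.1 above needs none of these four steps. The recurrence retains an interest of its own, since it shows that the error in $(B^{(k)})^{-1}$ never increases in the spectral norm.

The secant methods of Barnes [1] and of Gay and Schnabel [5] update an approximation to the matrix itself. They use a vector orthogonal to the earlier steps, so that the earlier secant equations persist. To reach (2.1) from such an update, one again needs nonsingularity and the Sherman–Morrison formula. A more recent treatment, by Zhang, O'Donoghue and Boyd, has these stages: an induction for the direct update, a determinant argument for the nonsingularity of a regularized version, and then the Sherman–Morrison formula [10, Proposition 1, Lemma 2 and Eq. (13)].

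The closest argument, and the simplest earlier one that we know, is induction on the iterates themselves. For coordinate vectors this is the principle of Hestenes' biorthogonalization [7], and it adapts readily to (2.1). One assumes the $k-1$ equations

$$
B^{(k-1)}Ax_{i_j}=x_j,\qquad j<k,
$$

multiplies (2.1) by $Ax_{i_j}$, and treats the cases $j=k$ and $j<k$ separately. In the second case the induction hypothesis is what makes the correction vanish.

Taking out the common factor $B^{(k-1)}$ removes this dependence. The identities (2.2) hold for any vectors $w_k$ with $x_k'w_k\neq0$, however they were produced, so checking them involves neither $A$ nor any earlier step. All that remains of the induction is the fact that a product of matrices fixing a vector also fixes it. The two proofs have the same underlying mechanism. The saving over this last argument is thus a modest one of arrangement, and we claim no new principle.

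Goldfarb comes close to (2.3) in his comparison with Gauss–Jordan elimination [6, Section 5]. For coordinate vectors and $i_k=k$, he writes down the factorization and the first identity in (2.2). For the preservation of the earlier columns, however, he appeals to his Lemma 2.2, which is derived from (3.1). The second identity in (2.2) makes that appeal unnecessary.

Our descriptions of [1], [4], [5], [7] and [8] rest on recollection and on the accounts in [6] and [10]. No result from any of the references is used in Section 2.

**4. Numerical Example.** Let

$$
A=\begin{pmatrix}1&1\\0&-2\end{pmatrix},\qquad B^{(0)}=I,\qquad x_1=\begin{pmatrix}1\\1\end{pmatrix},\qquad x_2=\begin{pmatrix}1\\-1\end{pmatrix}.
$$

Since $x_1'Ax_1=0$, we must take $i_1=2$ and $i_2=1$, which gives $R=\operatorname{diag}(1,-1)$. Then $w_1=(0,2)'$ and $w_2=(2,-2)'$, the denominators are $2$ and $4$, and

$$
E_1=\frac12\begin{pmatrix}3&1\\-1&1\end{pmatrix},\qquad E_2=\frac14\begin{pmatrix}3&1\\1&3\end{pmatrix}.
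$$

The factor $E_1$ sends $w_1$ to $x_1$. The factor $E_2$ sends $w_2$ to $x_2$ and fixes $x_1$. Finally,

$$
RB^{(2)}=RE_2E_1=\begin{pmatrix}1&1/2\\0&-1/2\end{pmatrix}=A^{-1}.
$$
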